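# Technical Report: A Short Convergence Proof for Graph-Structured Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms Graph-IHT and Graph-GHTP of Zhou and Chen minimize a nonlinear function over vectors with connected support, using approximate head and tail projections. Their convergence theorem rests on a lemma that goes back to Hegde, Indyk and Schmidt. That lemma bounds from below the part of the error that the head projection catches, and then converts this into an upper bound on the part it misses. We bound the missed part of the *gradient* directly, with one Pythagorean identity and one triangle inequality. This gives a short, self-contained proof of the theorem with smaller constants. We make explicit two hypotheses that the original proof uses without stating them, and a third that is needed only for Graph-IHT with a boosted head oracle. Examples show that the printed statement fails without each of them.

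## I. Introduction

Many detection problems on a network $\mathbb G=([n],\mathbb E)$ take the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \operatorname{supp}(x)\in\mathbb M(\mathbb G,k),$$

where $f$ is differentiable and $\mathbb M(\mathbb G,k)$ is the family of connected sets of at most $k$ nodes. Exact projection onto this model is NP-hard. Zhou and Chen [1] therefore built their two algorithms on approximate projections. Their main theorem bounds the error after an iteration by a multiple of the previous error plus a multiple of the gradient at the target.

The existing proof has two long parts.

1) **The head estimate.** The selected part of the gradient is bounded from above and from below. This gives a lower bound on the selected part of the error. A case distinction and a linearization of $\sqrt{1-\omega^2}$ then give an upper bound on the rest of the error. This last calculation is carried out in [2, Lemma 10] and omitted in [1]. Later analyses [4]–[7] use the same estimate.

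2) **The support comparison.** For Graph-GHTP, a chain of inequalities on the symmetric difference of two supports, adapted from [10], [11], bounds the part of the target that lies outside the working support.

Our proof needs neither part. Its contributions are the following.

- **A direct head estimate.** Lemma III.2, whose proof is one display, replaces the first part. The second part is replaced by the fact that a vector vanishes off its own support.
- **The theorem with better constants.** We obtain the inequality of [1] with its printed constants and error term. Our contraction factors are smaller. For an exact head oracle and the full step size, they are of order $\delta$ rather than $\sqrt\delta$, where $\delta$ is the restricted convexity constant.
- **Explicit hypotheses.** The printed theorem is false if read literally. We state what has to be added and give a counterexample for each addition.

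Section II states the theorem, and Section III proves it without using any outside result. Section IV contains the counterexamples. Section V discusses earlier work, and Section VI concludes.

## II. Problem Formulation

All norms are Euclidean. The vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere, and $\nabla_Sf=(\nabla f)_S$. We write $\mathbb M=\mathbb M(\mathbb G,k)$. For families of sets, $\mathbb A\oplus\mathbb B=\{S\cup S':S\in\mathbb A,\ S'\in\mathbb B\}$.

### A. Approximate projection oracles

Fix $0<c_H\le1\le c_T$. Given $y\in\mathbb R^n$, the oracles return sets $\mathrm H(y)\in\mathbb M_H$ and $\mathrm T(y)\in\mathbb M_T$ with the following properties for every $S\in\mathbb M$.

- **Head approximation:**
$$\|y_{\mathrm H(y)}\|\ge c_H\|y_S\|.\tag{1}$$
- **Tail approximation:**
$$\|y-y_{\mathrm T(y)}\|\le c_T\|y-y_S\|.\tag{2}$$

Following [3], Zhou and Chen take $c_H=1/\sqrt{14}$, $c_T=\sqrt7$, $\mathbb M_H=\mathbb M(\mathbb G,2k)$ and $\mathbb M_T=\mathbb M(\mathbb G,5k)$. Their displayed definitions attach the sizes $2k$ and $5k$ to the competitors $S$, while their proofs attach them to the outputs. Competitors of size $k$ suffice in (1) and (2). We leave the constants and the output families arbitrary, so that boosted oracles, with $c_H$ close to $1$, are also covered.

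### B. Problem statement

**Definition II.1** (Weak restricted strong convexity, WRSC [1], [11]). Let $\xi>0$ and $0<\delta<1$. The function $f$ is $(\xi,\delta)$-WRSC on a set $S$ if, for all $y,y'$ supported in $S$,

$$\|y-y'-\xi\nabla_Sf(y)+\xi\nabla_Sf(y')\|\le\delta\|y-y'\|.$$

The property passes to subsets of $S$, since discarding coordinates does not increase a norm.

Fix a target $x$ with $\operatorname{supp}(x)\in\mathbb M$. Let $I$ maximize $\|\nabla_Sf(x)\|$ over $S\in\mathbb M(\mathbb G,8k)\cup\mathbb M_H\cup\mathbb M_T$. For the oracles of [1], this family is just $\mathbb M(\mathbb G,8k)$.

The main theorem of [1] is stated twice, as Theorem III.1 in the analysis of Graph-IHT and as Theorem III.4 in that of Graph-GHTP. Put $\alpha_0=c_H(1-\delta)-\delta$. The theorem asserts that, for the step size $\eta=\alpha_0>0$, the iterates satisfy

$$\|x^{i+1}-x\|\le\alpha\|x^i-x\|+\beta\|\nabla_If(x)\|,\tag{3}$$

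where

$$\alpha=\frac{\sqrt2(1+c_T)}{1-\delta}\left(\sqrt{1-\alpha_0^2}+\Big(2-\frac\eta\xi\Big)\delta+1-\frac\eta\xi\right),$$

$$\beta=\frac{1+c_T}{1-\delta}\left((1+2\sqrt2)\xi+(2-2\sqrt2)\eta+\frac{\sqrt2\beta_0}{\alpha_0}+\frac{\sqrt2\alpha_0\beta_0}{\sqrt{1-\alpha_0^2}}\right).$$

The theorem has $\beta_0=\delta(1+c_H)$, while the lemma behind it has $\beta_0=\xi(1+c_H)$. We prove (3) for both values, under the following hypotheses.

**(A1)** *The function $f$ is $(\xi,\delta)$-WRSC on every set in $\mathbb M\oplus\mathbb M_H\oplus\mathbb M_T$.* The statement in [1] names only $\mathbb M(\mathbb G,5k)$. Its proof applies WRSC to these unions, which have up to $8k$ nodes and need not be connected.

**(A2)** *The step size satisfies $0<\eta\le\xi$.* The proof in [1] uses this when it takes the factor $\xi-\eta$ out of a norm.

These two suffice for Graph-GHTP with any $c_H$. They also suffice for Graph-IHT when $c_H^2\le1/2$, which includes the value in [1]. For Graph-IHT with $c_H^2>1/2$ we add the standard assumption of [2], [6]:

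**(A3)** *Inequality (1) holds for all $S\in\mathbb M\oplus\mathbb M_T$.*

Section IV shows that none of the three can be omitted.

## III. Algorithms

We recall the two algorithms, record what they have in common, and then analyze each one.

### A. Algorithm Graph-IHT

Start from $x^0=0$. Iteration $i$ computes

$$\Omega=\mathrm H(\nabla f(x^i)),\qquad z=x^i-\eta\nabla_\Omega f(x^i),\qquad b=z,\qquad x^{i+1}=b_{\mathrm T(b)}.$$

### B. Algorithm Graph-GHTP

Only the definition of $b$ changes. Put $\Psi=\operatorname{supp}(z)$, and let $b$ minimize $f$ over the vectors supported in $\Psi$. In particular, $\nabla_\Psi f(b)=0$.

### C. Relations common to both algorithms

We use the constants

$$t=\eta/\xi\in(0,1],\qquad s=\sqrt{1-c_H^2},\qquad \varepsilon=\xi\|\nabla_If(x)\|.$$

For a fixed iteration $i$, write

$$r=x^i-x,\qquad v=\xi\nabla f(x^i),\qquad g=\xi\nabla f(x),$$

$$\Phi=\operatorname{supp}(x),\qquad A=\operatorname{supp}(x^i),\qquad U=\Phi\cup A\cup\Omega.$$

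The vector $g$ has norm at most $\varepsilon$ on each of $\Phi$, $A$ and $\Omega$. It therefore has norm at most $\sqrt2\,\varepsilon$ on the union of any two of them.

By (A1),

$$v_U=r+g_U+e\qquad\text{with}\qquad\|e\|\le\delta\|r\|.\tag{4}$$

Since $v_\Omega=v_U-v_{U\setminus\Omega}$, it follows that

$$z-x=r-tv_\Omega=(1-t)r+t\,(v_{U\setminus\Omega}-g_U-e).\tag{5}$$

Finally, (2) with $S=\Phi$ gives $\|x^{i+1}-b\|\le c_T\|b-b_\Phi\|\le c_T\|b-x\|$. Hence

$$\|x^{i+1}-x\|\le(1+c_T)\|b-x\|.\tag{6}$$

### D. Theoretical Analysis of Graph-IHT

**Theorem III.1.** *Assume (A1) and (A2).*

*(a) The iterates of Graph-IHT satisfy*
$$\|x^{i+1}-x\|\le(1+c_T)\Big[(1+t\delta)\|x^i-x\|+\eta\|\nabla_If(x)\|\Big].$$

*(b) If $c_H^2\ge1/2$ and (A3) holds, they also satisfy*
$$\|x^{i+1}-x\|\le(1+c_T)\Big[\big(1-t+t(s+2\delta)\big)\|x^i-x\|+3\eta\|\nabla_If(x)\|\Big].$$

The only term of (5) not yet bounded is the part of the gradient that $\Omega$ misses. The following lemma bounds it for both algorithms.

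**Lemma III.2.** *If $R\subseteq U$ and $\|v_\Omega\|\ge c_H\|v_R\|$, then*

$$\|v_{R\setminus\Omega}\|\le\sqrt{s^2\|(r+g)_R\|^2+\|(r+g)_{\Omega\setminus R}\|^2}+\delta\|r\|.$$

*Proof.* The linear map $Dy=sy_R+y_{\Omega\setminus R}$ has norm at most $1$, and

$$\|v_{R\setminus\Omega}\|^2=\|v_{R\cup\Omega}\|^2-\|v_\Omega\|^2\le\|v_{R\cup\Omega}\|^2-c_H^2\|v_R\|^2=\|Dv\|^2.$$

By (4), $\|Dv\|\le\|D(r+g)\|+\delta\|r\|$. ∎

*Proof of Theorem III.1.* By (6), it suffices to bound $\|z-x\|$. Part (a) follows from $z-x=(r-tr_\Omega)-t(g+e)_\Omega$.

For (b), apply the lemma with $R=\Phi\cup A$, as (A3) permits. Then $R\setminus\Omega=U\setminus\Omega$, and $r$ vanishes off $R$. The triangle inequality in $\mathbb R^2$ and $2s^2\le1$ give

$$\|v_{U\setminus\Omega}\|\le\sqrt{s^2(\|r\|+\sqrt2\varepsilon)^2+\varepsilon^2}+\delta\|r\|\le(s+\delta)\|r\|+\sqrt2\,\varepsilon.\tag{7}$$

So $v_{U\setminus\Omega}-g_U$ has norm at most $(s+\delta)\|r\|+2\sqrt2\,\varepsilon$ off $\Omega$, and at most $\varepsilon$ on $\Omega$. Its full norm is therefore at most $(s+\delta)\|r\|+3\varepsilon$. Substituting this in (5) proves (b). ∎

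### E. Theoretical Analysis of Graph-GHTP

Put

$$\gamma=\frac\delta{1-\delta},\qquad\sigma=\sqrt{s^2+\gamma^2},\qquad\rho=1-t+t(\sigma+2\delta).$$

**Theorem III.3.** *Assume (A1) and (A2). The iterates of Graph-GHTP satisfy*

$$\|x^{i+1}-x\|\le\frac{1+c_T}{1-\delta}\Big[\rho\,\|x^i-x\|+(3\xi+\sqrt2\gamma\eta)\|\nabla_If(x)\|\Big].$$

*Proof.* **The minimization.** We have $\Psi\subseteq A\cup\Omega$ and $\nabla_\Psi f(b)=0$. Applying WRSC on $U$ to $b$ and $x$, and keeping only the coordinates in $\Psi$, gives

$$\|(b-x+g)_\Psi\|\le\delta\|b-x\|.\tag{8}$$

Since $b-x=(b-x+g)_\Psi-(x_{\Psi^c}+g_\Psi)$, it follows that

$$(1-\delta)\|b-x\|\le\sqrt{\|x_{\Psi^c}\|^2+2\varepsilon^2}.\tag{9}$$

**The head step.** For $i\ge1$, let $b'$ and $\Psi'$ come from the previous iteration. Then $A\subseteq\Psi'$, $x^i=b'$ on $A$, and $r=-x$ off $\Psi'$. So (8) and (9) for that iteration give

$$\|(r+g)_A\|\le\delta\|b'-x\|\le\gamma(\|r\|+\sqrt2\,\varepsilon).\tag{10}$$

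The resulting bound on $\|(r+g)_A\|$ also holds for $i=0$, when $A$ is empty. As $r$ vanishes off $\Phi\cup A$, we obtain

$$\|(r+g)_\Phi\|\le\|r\|+\varepsilon,\qquad\|(r+g)_{\Omega\setminus\Phi}\|\le\gamma\|r\|+\varepsilon+\sqrt2\gamma\varepsilon.$$

Lemma III.2 with $R=\Phi$ and the triangle inequality in $\mathbb R^2$ now yield

$$\|v_{\Phi\setminus\Omega}\|\le(\sigma+\delta)\|r\|+\sqrt2\,\varepsilon+\sqrt2\gamma\varepsilon.\tag{11}$$

**Conclusion.** The vector $z$ vanishes off $\Psi$, and $x$ vanishes off $\Phi$. Hence, by (5) and (11),

$$\|x_{\Psi^c}\|\le\|(z-x)_\Phi\|\le\rho\|r\|+\sqrt2\gamma t\varepsilon+(1+\sqrt2)\varepsilon.$$

Since $(1+\sqrt2)^2+2<9$, the right side of (9) is at most $\rho\|r\|+\sqrt2\gamma t\varepsilon+3\varepsilon$. Now apply (6). ∎

It remains to compare constants.

**Corollary III.4** (The theorem of Zhou and Chen). *Assume (A1), (A2) and $\eta=\alpha_0$. Then, for either value of $\beta_0$, inequality (3) holds for Graph-GHTP. It also holds for Graph-IHT, provided that $c_H^2\le1/2$ or (A3) holds.*

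*Proof.* Put $a=\sqrt{1-\alpha_0^2}$. Since $t\le1$,

$$\frac{1-\delta}{1+c_T}\,\alpha\ge1-t+\sqrt2(a+\delta),\qquad\frac{1-\delta}{1+c_T}\,\beta\ge3\xi+\frac{\sqrt2\beta_0}{\alpha_0}.$$

Both values of $\beta_0$ are at least $\delta\eta$, and $\alpha_0\le1-\delta$. So $\beta_0/\alpha_0\ge\gamma\eta$, and $\beta$ dominates the gradient coefficients in both theorems.

Next, $c_H=(\alpha_0+\delta)/(1-\delta)\ge\alpha_0+\gamma$, which gives $\sigma\le a$. Also $a\ge1-\alpha_0\ge2\delta$. Therefore

$$s+2\delta\le\sigma+2\delta\le a+2\delta\le\sqrt2(a+\delta).$$

So $\alpha$ dominates the factors in Theorems III.1(b) and III.3. If $c_H^2\le1/2$, then $\sqrt2a\ge1$, and $\alpha$ dominates the factor in Theorem III.1(a). ∎

The remaining guarantees follow as in [1]. If $\alpha<1$, iterating (3) gives

$$\|x^i-x\|\le\alpha^i\|x\|+\frac\beta{1-\alpha}\|\nabla_If(x)\|.$$

When $\nabla_If(x)\ne0$, the error is thus at most $\big(1+\frac\beta{1-\alpha}\big)\|\nabla_If(x)\|$ as soon as $i\ge\log(\|x\|/\|\nabla_If(x)\|)/\log(1/\alpha)$. Each iteration costs one gradient, two oracle calls and at most one restricted minimization. As [1] notes, the values $c_H=1/\sqrt{14}$ and $c_T=\sqrt7$ do not give a contraction until the head oracle is boosted. The same is true of our factors.

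Theorems III.1 and III.3 allow every step size in $(0,\xi]$, and they give contraction in a wider range than (3). For example, take $c_H=c_T=1$ and $\eta=\xi$. The factor in Theorem III.3 is then $2(\gamma+2\delta)/(1-\delta)$, which is below $1$ for all $\delta\le1/8$. In contrast, $\alpha<1$ forces $\delta<1/32$.

Inequality (10) also closes a gap. The proof of [1, Lemma III.3] bounds $\|\nabla_\Phi f(x^i)-\nabla_\Phi f(x)\|$ from below by $(1-\delta)\|r\|/\xi$, although $r$ need not be supported in $\Phi$. The analyses in [2], [6] avoid this problem by assuming (A3). For Graph-GHTP, (10) shows that the previous minimization has already made $r$ small off $\Phi$, so (A3) is unnecessary. Under the hypotheses of Theorem III.1(b), one can skip (10) altogether, because (7) implies (11).

## IV. Examples on the Hypotheses

In these examples the oracles are exact optimizers over $\mathbb M(\mathbb G,2k)$ and $\mathbb M(\mathbb G,5k)$. They therefore meet the definitions of [1] under either reading, for all $c_H\le1\le c_T$. The step size is $\eta=\alpha_0>0$, and $u_j$ denotes the $j$-th unit vector.

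**Example IV.1** (WRSC on connected sets does not suffice). Let $\mathbb G$ be the path on nine nodes, and let $k=1$, $\xi=1$ and $x=u_1$. For $0<\lambda<1$, consider the convex quadratic

$$f(y)=\tfrac12\|y\|^2-y_1-\lambda y_1y_9.$$

No connected set of at most eight nodes contains both ends of the path. So $f$ is $(1,\delta)$-WRSC on every set in $\mathbb M(\mathbb G,8k)$, for every $\delta$.

Graph-GHTP produces $x^1=x$, where the gradient is $-\lambda u_9$. The next iteration has

$$\Psi=\{1,9\},\qquad b=\frac{u_1+\lambda u_9}{1-\lambda^2},\qquad x^2=\frac{u_1}{1-\lambda^2}.$$

As $\lambda\to1$, the left side of (3) for $i=1$ is unbounded, while the right side is at most $\beta$.

**Example IV.2** (The step size must be restricted). Take $x\ne0$ and $f(y)=\|y-x\|^2/(2\xi)$. This function is $(\xi,\delta)$-WRSC on every set, and $\nabla f(x)=0$. Fix $c_H$ and $\delta$, and hence $\eta$. For small $\xi$ we have $\alpha<0$, so (3) fails at $i=0$.

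**Example IV.3** (Graph-IHT needs (A3) for large $c_H$). Let $\mathbb G$ be the path on five nodes. Take $k=2$, $c_H=c_T=1$ and $\xi=\eta=1-2\delta$. Put

$$x=(\delta/2,1,0,0,0),\qquad Q=\mathrm{Id}+\delta(u_2u_5^{\mathsf T}+u_5u_2^{\mathsf T}),\qquad f(y)=\frac{(y-x)^{\mathsf T}Q(y-x)}{2\xi}.$$

Then (A1) and (A2) hold, and $\nabla f(x)=0$.

In the first iteration $v=-(\delta/2,1,0,0,\delta)$, so $\Omega=\{2,3,4,5\}$ and $x^1=(0,1,0,0,\delta)$. In the second, $v=(-\delta/2,\delta^2,0,0,\delta)$, so $\Omega$ is unchanged. The first coordinate of $x^2$ is therefore still zero, and

$$\|x^2-x\|\ge\delta/2=\|x^1-x\|/\sqrt5.$$

Since $\alpha\to0$ as $\delta\to0$, inequality (3) fails for small $\delta$.

## V. Related Work

**A. Approximate projections.** The head and tail framework, hypothesis (A3) and the tail step (6) are taken from Hegde, Indyk and Schmidt [2]–[4]. Their Lemma 10 in [2] is the closest earlier counterpart of Lemma III.2. Its factor $\sqrt{1-\alpha_0^2}$ reappears in [1], in graph-structured matching pursuit [5], and in stochastic hard thresholding [6], on which [7] builds. Giryes and Needell [8] obtain a factor of similar shape, using auxiliary parameters.

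The Pythagorean inequality in the proof of Lemma III.2 is not new. Kyrillidis and Cevher [13] use essentially the same inequality for an approximate projection of the signal estimate. Here we apply it to the gradient and read its right side as the norm of a linear contraction, so that (4) can be substituted directly. Nguyen, Needell and Woolf [14] also obtain contraction factors with an additive term for the projection error, under a tail-type guarantee.

**B. Exact thresholding.** For $c_H=1$, the display in the proof of Lemma III.2 is the familiar cancellation of common indices from CoSaMP [9] and hard thresholding pursuit [10]. Inequalities (8) and (9) are a form of the standard analysis of the restricted minimization [10], [11]. The idea behind (10) is that, after a minimization, the error is governed by the missing part of the target. This idea also underlies the subspace pursuit of Dai and Milenkovic [12].

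## VI. Conclusion

The convergence theorem for Graph-IHT and Graph-GHTP follows from identity (5) and a direct bound on the gradient that the head oracle misses. The argument improves the constants, and for Graph-GHTP it requires the head oracle to compete only with the support of the target. Connectivity plays no role in the proofs, so they apply to any support model with head and tail oracles. We have not tried to find the optimal constants.
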